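# A PINSKER BOUND FOR ECONOMICAL TRENDS IN UNKNOWN CORRELATED NOISE OF PROPORTIONAL DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trend $\mu$ is observed $n$ times in $p$-dimensional Gaussian noise whose covariance matrix $\Sigma$ is arbitrary and unknown. Loss is Mahalanobis, and prior knowledge confines $\Sigma^{-1/2}\mu$ to an ellipsoid. We find the exact asymptotic minimax risk under three conditions: $p/n$ stays in a compact subset of $(0,1)$; only $o(p)$ axes of the ellipsoid are within a factor $(1+n/p)^{1/2}$ of the longest; and the permitted signal energy grows faster than $\log n$. The answer is Pinsker's extremal problem with $c/(1+c)$ replaced by a new, explicit function. A REACT estimator that whitens and recolors with two different estimated square roots attains the bound. It does so adaptively, given an $o(p)$ bound on the number of long axes, when the permitted energy grows faster than $\log^3 n$. When $p/n$ stays above a constant greater than one and the permitted signal-to-noise ratio tends to zero, the zero estimator is asymptotically minimax, whatever the shape of the ellipsoid.

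## 1. INTRODUCTION

When the noise covariance is known, Pinsker's bound [15] measures exactly what a good basis is worth in estimating a high-dimensional mean. Shrinkage estimators reach that bound without being told how good the basis is (Efromovich and Pinsker [8], Beran and Dümbgen [2]). Beran [1] took up the case of unknown covariance. His REACT estimator whitens the data, shrinks in a chosen basis so as to minimize estimated risk, and recolors. Built on the sample covariance matrix, it attains the known-covariance bound when $p^2/n\to0$. Replicates are seldom so plentiful: the lumber data in [1] have $p=8$ and $n=25$. This paper determines what an economical basis is worth when $p$ is proportional to $n$.

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite and otherwise unrestricted. As in [1], the risk $R_{n,p}(\hat\mu,\mu,\Sigma)$ is the expectation of the loss

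$$L_{n,p}(\hat\mu,\mu,\Sigma)=(n/p)(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu).\tag{1}$$

Fix an orthogonal matrix $U$ and put $\xi=n^{1/2}U'\Sigma^{-1/2}\mu$, the square root being the symmetric one. Operations on vectors are coordinatewise, and $\operatorname{ave}$ averages $p$ components. For $r>0$ and $1=a_1\le\dots\le a_p\le\infty$, define

$$E(r,a)=\{\xi:\operatorname{ave}(a\xi^2)\le r\},\qquad \mathcal M(r,a)=\inf_{\hat\mu}\ \sup_{(\mu,\Sigma):\,\xi\in E(r,a)}R_{n,p}(\hat\mu,\mu,\Sigma).\tag{2}$$

An infinite $a_i$ forces $\xi_i=0$. Pinsker's bound for known $\Sigma$ is the maximum of $\operatorname{ave}[c/(1+c)]$ over $c\ge0$ with $\operatorname{ave}(ac)\le r$.

Write $\gamma=p/n$. For $\gamma<1$, the function that replaces $c/(1+c)$ is

$$\phi(c)=\max_{1\le v\le1/(1-\gamma)}\Big\{c-\frac{c^2}{(c+v)[2-(1-\gamma)v]}\Big\}.\tag{3}$$

Carrying out the maximization gives

$$\phi(c)=\begin{cases}c-\dfrac{4(1-\gamma)c^2}{[2+(1-\gamma)c]^2},& c\le\dfrac{2\gamma}{1-\gamma},\\[3mm] \dfrac1{1+\gamma}\Big(\gamma c+\dfrac{c}{1+c}\Big),& c\ge\dfrac{2\gamma}{1-\gamma}.\end{cases}\tag{4}$$

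Let $k(a)=\#\{i:a_i<1+n/p\}$ count the long axes of the ellipsoid, and let

$$\nu=\nu(r,a)=\max\{\operatorname{ave}\phi(c):\ c\ge0,\ \operatorname{ave}(ac)\le r\}.\tag{5}$$

We will prove that

$$\mathcal M(r,a)=(1+o(1))\,\frac{\nu}{1+\nu}\tag{6}$$

whenever $\gamma$ stays in a compact subset of $(0,1)$, $k(a)=o(p)$, and $pr/\log n\to\infty$.

Formula (3) describes a trade-off between two errors. Whitening with an estimated matrix raises the variance of a coefficient from 1 to some $v$. Recoloring with an estimated matrix inflates squared length by a second factor. We construct functions $\hat A$ and $\hat B$ of the sample covariance matrix that estimate $\Sigma^{1/2}$ and $\Sigma^{-1/2}$ without asymptotic bias. On any fixed subspace of dimension $o(n)$ they satisfy, with high probability and uniformly in $\Sigma$,

$$\hat A\Sigma^{-1}\hat A+(1-\gamma)\hat B\Sigma\hat B\le(2+o(1))I.\tag{7}$$

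Thus the second factor is at most $2-(1-\gamma)v$, and no direction can be worst for both operations. The upper bound in (6) follows from (7) by semidefinite duality. For the lower bound we spread the eigenvalues of $\Sigma$ until its symmetric square root behaves like a Cholesky factor. Every $v$ in (3) is then realized by some coordinate.

Earlier shrinkage results that allow $p$ to be comparable with $n$ do not exploit an economical basis. The James–Stein estimator for unknown covariance [10] has limiting risk $r/(1+r)$ when $\operatorname{ave}(\xi^2)=r$. Chételat and Wells [5] study domination of the sample mean for $p>n$, and Bodnar, Okhrin and Parolya [3] optimize linear shrinkage toward a fixed vector. Koltchinskii [12] estimates smooth functions of $\Sigma$ efficiently when $p\le n^\alpha$ with $\alpha<1$.

Several of our tools are borrowed. Removing the bias of a resolvent by changing its argument is the idea behind Girko's G-estimation; see Mestre [14] and El Karoui and Kösters [9]. The resolvent relations (24) below are familiar consequences of Marchenko–Pastur theory [13]; Stark and Dörnemann [16] give a recent quantitative treatment. We derive the versions we need because they must be uniform in $\Sigma$. The use of a triangular group in minimax problems goes back to Kiefer [11] and James and Stein [10]. To our knowledge, the inequality (7), the bound (6), and the estimator that attains it are new.

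Section 2 evaluates (6) in examples. Section 3 states the minimax bounds and constructs the adaptive estimator. Section 4 contains the proofs.

## 2. ECONOMICAL BALLS AND SOBOLEV ELLIPSOIDS

In this section $\gamma\in(0,1)$ is fixed and $pr/\log n\to\infty$.

*Economical balls.* The ball studied in [1] has $a_i=1$ for $i\le bp$ and $a_i=\infty$ otherwise. Take $bp$ to be a positive integer and let $b\to0$, however slowly. This is the case in which basis economy promises most, the known-covariance bound being $rb/(r+b)$. Let $\bar\phi$ be the least concave majorant of $\phi$. Differentiation of (4) shows that $\bar\phi=\phi$ when $\gamma\le1/2$. By Jensen's inequality and (28) below, $\nu=b\bar\phi(r/b)+O(1/p)$.

If $r/b=c$ is fixed, then $\mathcal M/b\to\bar\phi(c)$. Some values of this limit follow.

| | $c=0.5$ | $c=1$ | $c=4$ | $c=20$ |
|---|---|---|---|---|
| $\Sigma$ known | .333 | .500 | .80 | .95 |
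| $\gamma=1/3$ | .378 | .625 | 1.60 | 5.71 |
| $\gamma=1/2$ | .401 | .680 | 1.87 | 7.30 |

If instead $r$ is fixed, then

$$\mathcal M\to\frac{\gamma r}{1+\gamma+\gamma r}.\tag{8}$$

The known-covariance bound tends to zero here. Economy therefore improves strictly on the James–Stein value $r/(1+r)$, but only down to the floor (8).

*Sobolev ellipsoids.* If $a_i=i^{2\alpha}$ with $\alpha>0$, then $k(a)$ is bounded and $\mathcal M\sim\gamma r/(1+\gamma+\gamma r)$. With $\Sigma$ known, the minimax risk is $O((pr)^{1/(2\alpha+1)}/p)$, which is $o(r)$. For bounded $r$, ignorance of $\Sigma$ thus changes the rate.

*The plug-in estimator.* The estimator of [1], built on the sample covariance matrix, does not attain (6). At $\mu=0$ and $\Sigma=I$, its canonical vector is spherically symmetric with mean square tending to $1/(1-\gamma)$. By the uniform laws in [2], its estimated risk is $\operatorname{ave}[f^2+(1-f)^2\gamma/(1-\gamma)]+o_P(1)$, uniformly over monotone $f$. It therefore selects $f$ close to $\gamma$, and its loss tends to $\gamma^2$. In contrast, $\mathcal M\le r$.

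## 3. MINIMAX BOUNDS AND ADAPTIVE ESTIMATORS

Subsection 3.1 states the minimax bounds. Subsection 3.2 defines an estimator and bounds its risk at every parameter value. Except in Theorems 2 and 7, we impose

**Condition P.** *For a fixed $\gamma_0>0$, $\ \gamma_0\le p/n\le1-\gamma_0$.*

The positive constants $C,c_0,n_0,N_0$ depend only on $\gamma_0$, and $C$ may change from line to line. We write $m=n-1$ and $\lambda_0=\gamma/(1+\gamma)$.

**3.1. Minimax Bounds.** Both $r$ and $a$ may vary with $n$.

**Theorem 1.** *Suppose that Condition P holds, that $k(a)/p\to0$, and that $pr/\log n\to\infty$. Then*

$$\lim_{n\to\infty}\mathcal M(r,a)\,\frac{1+\nu(r,a)}{\nu(r,a)}=1.\tag{9}$$

**Theorem 2.** *If $p>n$, then for every $r$ and $a$,*

$$\frac{r(1-n/p)}{r+1-n/p}\le\mathcal M(r,a)\le r.\tag{10}$$

The upper bound in (10) is the maximum risk of the zero estimator. Together the theorems reveal a jump at $p=n$. For a Sobolev ellipsoid with $r\to0$ and $pr/\log n\to\infty$, the ratio $\mathcal M/r$ tends to $\gamma/(1+\gamma)<1/2$ for each fixed $\gamma<1$, and to 1 for each fixed $\gamma>1$.

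The covariance matrices used in the lower bounds are very ill-conditioned, so smaller risks may be possible over restricted classes of $\Sigma$. We do not determine the exact constant when $k(a)$ is a fixed fraction of $p$ or when $p/n\to1$.

**3.2. Adaptation.** The estimator depends on two positive integers: the number $k\le p$ of coefficients examined and a grid size $N$.

*Coordinate transformation.* Let $S$ be the sample covariance matrix, with divisor $m$. For $s>0$, put

$$t(s)=1-m^{-1}\operatorname{tr}[S(S+sI)^{-1}],\qquad\kappa(s)=s/t(s).$$

The function $\kappa$ increases from 0 to $\infty$. Define

$$\hat A=\frac1\pi\int_0^\infty S(S+sI)^{-1}\frac{d\kappa(s)}{\kappa(s)^{1/2}},\qquad \hat B=\frac1\pi\int_0^\infty t(s)(S+sI)^{-1}\frac{d\kappa(s)}{\kappa(s)^{1/2}},\tag{11}$$

and $\hat V=\hat AS^{-1}\hat A$. If $t$ were identically 1, these three matrices would be $S^{1/2}$, $S^{-1/2}$ and $I$.

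Let $J$ consist of the first $k$ columns of $U$, and let $u=n^{1/2}J'\hat B\bar x$. Obtain $V$ from $J'\hat VJ$ by truncating its eigenvalues to $[1,1/(1-\gamma)]$. Put $H=2I-(1-\gamma)V$.

*Candidate estimators.* Let

$$\psi(\lambda)=\sup_{c\ge0}[\phi(c)-\lambda c].\tag{12}$$

This convex nonincreasing function is finite exactly when $\lambda\ge\lambda_0$, and it vanishes for $\lambda\ge1$. Let $\mathcal L_k$ be the set of nondecreasing vectors $\lambda\in[\lambda_0,1]^p$ with $\lambda_i=1$ for $i>k$. Define

$$\rho(\lambda)=\operatorname{ave}[\lambda\xi^2+\psi(\lambda)],\qquad\tau_k(\xi^2)=\min_{\lambda\in\mathcal L_k}\rho(\lambda).\tag{13}$$

Here $\lambda$ and $\psi(\lambda)$ play the roles of $(1-f)^2$ and $f^2$ in [1]. Let $F(\lambda)$ be the $k\times k$ matrix that minimizes $\operatorname{tr}(F'HFV)$ subject to

$$I-F-F'+F'HF\le\operatorname{diag}(\lambda_1,\dots,\lambda_k).\tag{14}$$

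This program is convex with a strictly convex objective, and $F=H^{-1}$ is feasible. The candidate estimator indexed by $\lambda$ is $\tilde\mu(\lambda)=n^{-1/2}\hat AJF(\lambda)u$. Its risk will turn out to be essentially at most $\rho(\lambda)$.

*Risk estimation.* Estimate $\operatorname{ave}(\xi^2)$ by $\hat r=(1-\gamma)(n/p)\bar x'S^{-1}\bar x-1$, and estimate $\rho(\lambda)$ by

$$\hat\rho(\lambda)=\hat r+p^{-1}\sum_{i\le k}\big[\psi(\lambda_i)-(1-\lambda_i)(u_i^2-V_{ii})\big].\tag{15}$$

Let $\mathcal G$ consist of the vectors in $\mathcal L_k$ whose entries lie in $\{\lambda_0+j(1-\lambda_0)/N:0\le j\le N\}$. Let $\hat\lambda$ minimize $\hat\rho$ over $\mathcal G$. The estimator is

$$\hat\mu_{k,N}=\frac{\tilde\mu(\hat\lambda)+\hat\tau\bar x}{1+\hat\tau},\qquad\hat\tau=\max\{\hat\rho(\hat\lambda),\,\lambda_0\hat r,\,0\}.\tag{16}$$

**Theorem 3.** *Suppose that Condition P holds, that $N\ge N_0$, and that $N^4(k+\log n)\le n$. For every $\mu$ and every positive definite $\Sigma$,*

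$$R_{n,p}(\hat\mu_{k,N},\mu,\Sigma)\le\Big(1+\frac CN\Big)\frac{\tau_k(\xi^2)}{1+\tau_k(\xi^2)}+\frac{CN^2\log n}{n}.\tag{17}$$

The theorem needs no bound on the signal-to-noise ratio or on the condition number of $\Sigma$. Because $\tau_k(\xi^2)\le\operatorname{ave}(\xi^2)$, the leading term never exceeds the James–Stein limit, even if the basis is badly chosen.

**Theorem 4.** *Suppose that Condition P holds. Choose any $k=o(p)$, and let $N$ be the integer part of $\min\{\log n,[n/(k+\log n)]^{1/4}\}$. Along every sequence of ellipsoids with $k(a)\le k$ and $pr/\log^3n\to\infty$,*

$$\sup_{(\mu,\Sigma):\,\xi\in E(r,a)}R_{n,p}(\hat\mu_{k,N},\mu,\Sigma)=(1+o(1))\,\mathcal M(r,a).\tag{18}$$

## 4. PROOFS

The symmetric square root commutes with orthogonal conjugation, so we take $U=I$. For the same reason, coordinates may be permuted in the lower bounds. After an orthogonal transformation of the sample, the data matrix is $\Sigma^{1/2}Z$ with $Z=(z,\ m^{1/2}\Gamma)$. Here $z=\xi+\varepsilon$, the vector $\varepsilon$ is standard normal, and $\Gamma$ is an independent $p\times m$ matrix of independent $N(0,1/m)$ entries. Put $W=\Gamma\Gamma'$, so that $S=\Sigma^{1/2}W\Sigma^{1/2}$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm.

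We use three standard Gaussian bounds, the first from [6] and the others from [4].

(a) Under Condition P and for $n\ge n_0$, the event $\Omega=\{c_0I\le W\le9I\}$ has probability at least $1-2e^{-c_0n}$.

(b) A 1-Lipschitz function of a standard normal vector is within $x$ of its mean with probability at least $1-2e^{-x^2/2}$.

(c) The variable $\varepsilon'Q\varepsilon+y'\varepsilon$ is within $C[(|Q|+|y|)x^{1/2}+\|Q\|x]$ of its mean with probability at least $1-4e^{-x}$.

From (3) and (4), $\phi(c)/c$ is nonincreasing and

$$\max(\lambda_0c,\ c-c^2)\le\phi(c)\le\min(c,\ \lambda_0c+C).\tag{19}$$

In particular, $(1-\lambda)^2/4\le\psi(\lambda)\le C$ on $[\lambda_0,1]$.

The proofs rest on three auxiliary theorems. The first makes (7) precise. Put $\mathcal A=\Sigma^{-1/2}\hat A$ and $\mathcal B=\hat B\Sigma^{1/2}$.

**Theorem 5.** *Suppose that Condition P holds and $n\ge n_0$. Let $O$ be a nonrandom $p\times d$ matrix with orthonormal columns, and let $\delta=[(d+\log n)/n]^{1/2}$. For every $\Sigma$, with probability at least $1-Cn^{-4}$,*

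$$\|O'(\mathcal A-I)O\|+\|O'(\mathcal B-I)O\|+\|O'(\mathcal B\mathcal B'-\hat V)O\|\le C\delta,\tag{20}$$

$$O'[\mathcal A'\mathcal A+(1-\gamma)\hat V]O\le(2+C\delta)I.\tag{21}$$

The second bounds the variance term of a candidate estimator, whether or not $V$ is diagonal.

**Theorem 6.** *If $I\le V\le(1-\gamma)^{-1}I$, $H=2I-(1-\gamma)V$ and $\lambda\in\mathcal L_k$, then $F=F(\lambda)$ satisfies $\operatorname{tr}(F'HFV)\le\sum_i\psi(\lambda_i)$.*

The third produces an invariance that the original problem lacks. Let $\mathcal K$ be the group of lower triangular $p\times p$ matrices with unit diagonal.

**Theorem 7.** *Let $n,p$ be arbitrary and let $0\in\Theta\subset R^p$. Suppose that some estimator has risk at most $R_0<\infty$ for every $\Sigma$ and every $\xi\in\Theta$. Then there is a function $\check\xi$ such that, for each $K\in\mathcal K$, $\check\xi(KZ)=K\check\xi(Z)$ almost everywhere and*

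$$\mathrm E|K^{-1}\check\xi(KZ)-\xi|^2\le pR_0\quad\text{for all }\xi\in\Theta.\tag{22}$$

**Proof of Theorem 5.** By orthogonal conjugation, assume that $\Sigma^{1/2}=D=\operatorname{diag}(\sigma_i)$. Let $g_i'$ be the rows of $\Gamma$, and put

$$X=D\Gamma,\qquad R=s(sI+X'X)^{-1},\qquad t_2=m^{-1}\operatorname{tr}R^2.$$

Then $S=XX'$, $t=m^{-1}\operatorname{tr}R$, and $d\kappa/ds=t_2/t^2$. Both $t$ and $t_2$ lie in $[1-p/m,1]$.

*Step 1: reduction to diagonal entries.* Let $M=D^{-1}S^{1/2}$, so that $MM'=W$. By (11),

$$\mathcal A=Mh_1(S),\qquad\mathcal B=h_2(S)M^{-1},\qquad\hat V=h_1(S)^2,$$

where

$$h_j(l)=\frac1\pi\int_0^\infty\frac{l^{1/2}\,\omega_j(s)}{(l+s)s^{1/2}}\,ds,\qquad\omega_1=t_2t^{-3/2},\quad\omega_2=t_2t^{-1/2}.$$

The kernel integrates to one, and its logarithmic derivative in $l$ is at most $1/(2l)$ in absolute value. Hence $|h_j(l)|+|lh_j'(l)|\le C$.

Perturb $W$ by $dW$. Then $dS=S^{1/2}\Delta S^{1/2}$ with $\Delta=M^{-1}\,dW\,(M^{-1})'$. In an eigenbasis of $S$, with eigenvalues $l_i$, the matrix $M^{-1}dM=S^{-1/2}d(S^{1/2})$ has entries

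$$\Delta_{ij}\,l_j^{1/2}/(l_i^{1/2}+l_j^{1/2}).$$

For a fixed function $h$, the differential of $h(S)$ has entries

$$\Delta_{ij}\,(l_il_j)^{1/2}\,[h(l_i)-h(l_j)]/(l_i-l_j),$$

with the derivative used when $l_i=l_j$. The last multiplier is at most $\sup|lh'(l)|$ in absolute value, because $(l_il_j)^{1/2}|\log(l_i/l_j)|\le|l_i-l_j|$. Also $|dt|$ and $|dt_2|$ are at most $\|\Delta\|$ for every $s$, so the functions $h_1,h_2$ themselves change by at most $C\|\Delta\|$ in supremum norm.

The set $\{c_0I\le W\le9I\}$ is convex. It follows that on $\Omega$ the matrices $\mathcal A,\mathcal B,\hat V$ are bounded and are $C$-Lipschitz functions of $\Gamma$, from the Euclidean norm to the operator norm. The same is true of each

$$Y\in\{\mathcal A,\ \mathcal B,\ \mathcal B\mathcal B'-\hat V,\ \mathcal A'\mathcal A+(1-\gamma)\hat V\}.$$

For unit vectors $x,y$, extend $x'Yy$ from $\Omega$ to a bounded Lipschitz function of $\Gamma$. Apply (a), (b), and a union bound over a $1/4$-net of the unit sphere in the range of $O$, which can be chosen with at most $9^d$ points. This gives

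$$\|O'(Y-\mathrm E[Y1_\Omega])O\|\le C\delta$$

with probability at least $1-Cn^{-4}$. Changing the sign of a row of $\Gamma$ preserves $\Omega$ and conjugates $Y$ by the corresponding sign matrix. Thus $\mathrm E[Y1_\Omega]$ is diagonal, and it remains to control the diagonal entries.

*Step 2: resolvent relations.* A tilde marks a quantity evaluated at a second argument $\tilde s$. A superscript $(j)$ marks one computed after deleting row $j$. Write $x\approx y$ if $\mathrm E[|x-y|1_\Omega]\le Cn^{-1/2}$, uniformly in $D,s,\tilde s$ and the indices. Let $\langle x\rangle=m^{-1}\sum_jx_j$, and define

$$q_j=\frac{\sigma_j^2}{\sigma_j^2+\kappa},\qquad w_j=\frac{Rg_j}{t(1-q_j)},\qquad v=\frac{\operatorname{tr}(R\tilde R)}{m\,t\tilde t}.$$

Deleting a row changes $R$ by a matrix of rank one and norm at most one. It therefore changes $t$, $v$ and the remaining $q_j$ by $O(1/n)$. If $Q$ is independent of $g_j$ and $\|Q\|\le C$, a variance calculation gives $g_j'Qg_j\approx m^{-1}\operatorname{tr}Q$.

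By the Sherman–Morrison formula,

$$w_j=\frac{\alpha_j}{t}R^{(j)}g_j,\qquad\alpha_j=\frac{s+\sigma_j^2t}{s+\sigma_j^2\,g_j'R^{(j)}g_j}.$$

The matrix $R^{(j)}$ dominates the projection onto the orthogonal complement of the other rows. Hence $g_j'R^{(j)}g_j\ge1/(W^{-1})_{jj}\ge c_0$ on $\Omega$. Since $\alpha_j$ lies between 1 and $t/(g_j'R^{(j)}g_j)$, it is bounded on $\Omega$, and

$$\alpha_j\approx1,\qquad g_j'w_j\approx1,\qquad w_j'\tilde w_j\approx v.\tag{23}$$

Next, $I-R=s^{-1}RX'X=\sum_jq_jw_jg_j'$. Taking the trace gives $1-t\approx\langle q\rangle$. Multiplying by $\tilde R$ before taking the trace gives $1-tv\approx v\langle q(1-\tilde q)\rangle$. Thus

$$t\approx1-\langle q\rangle,\qquad v(1-\langle q\tilde q\rangle)\approx1.\tag{24}$$

*Step 3: the diagonal entries.* Fix $i$ and consider the random probability measure

$$\pi_i(ds)=\frac{\sigma_i\,d\kappa(s)}{\pi(\sigma_i^2+\kappa)\kappa^{1/2}}.$$

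Its density is at most $C$ times the nonrandom probability density $\sigma_i/[\pi(\sigma_i^2+s)s^{1/2}]$. Relations $\approx$ may therefore be integrated against $\pi_i$ or $\pi_i\times\pi_i$.

Let $e_i$ be the $i$-th coordinate vector. The identities $S(S+sI)^{-1}=XRX'/s$ and $t(S+sI)^{-1}=\kappa^{-1}(I-XRX'/s)$ give

$$\mathcal Ae_i=\int\Gamma w_i\,d\pi_i,\qquad\mathcal B'e_i=\int y\,d\pi_i,\qquad\hat V_{ii}=\Big|\int w_i\,d\pi_i\Big|^2,\tag{25}$$

where $y=\kappa^{-1}[(\sigma_i^2+\kappa)e_i-D^2\Gamma w_i]$. The last identity in (25) uses the fact that $w_i$ lies in the row space of $X$. The $i$-th components of $\Gamma w_i$ and $y$ are $g_i'w_i$ and $\alpha_i$. By (23), $\mathcal A_{ii}\approx1$ and $\mathcal B_{ii}\approx1$.

To treat the other components, let

$$P_1=\Gamma R/t,\qquad P_2=D^2\Gamma R/s=(W+sD^{-2})^{-1}\Gamma.$$

Their rows are $(1-q_j)w_j'$ and $q_jw_j'$. With component $i$ removed, $\Gamma w_i$ equals $\alpha_i(t^{(i)}/t)P_1^{(i)}g_i$, and $y$ equals $-\alpha_iP_2^{(i)}g_i$. The matrices $P_1^{(i)}$ and $P_2^{(i)}$ are bounded on $\Omega^{(i)}$, an event that contains $\Omega$ and is independent of $g_i$. Replace the quadratic forms in $g_i$ by traces, and apply (23) to the model without row $i$. Together with (24), this yields

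$$(\Gamma w_i)'\Gamma\tilde w_i\approx1+v\langle(1-q)(1-\tilde q)\rangle,\qquad y'\tilde y\approx1+v\langle q\tilde q\rangle\approx v.\tag{26}$$

The second relation, (23) and (25) show that $(\mathcal B\mathcal B')_{ii}\approx\hat V_{ii}$. Because $(1-q_j)(1-\tilde q_j)\le1-q_j\tilde q_j$,

$$1+v\langle(1-q)(1-\tilde q)\rangle+(1-p/m)v\ \le\ 1+v(1-\langle q\tilde q\rangle)\ \approx\ 2.$$

Integrating this against $\pi_i\times\pi_i$ gives

$$\mathrm E\big[(\mathcal A'\mathcal A+(1-\gamma)\hat V)_{ii}1_\Omega\big]\le2+Cn^{-1/2}.$$

Step 1 now gives (20) and (21). ∎

**Proof of Theorem 6.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. We may assume that every $\lambda_i>\lambda_0$. The general case follows by a limit, since feasible matrices are bounded and $\psi$ is nonincreasing. Because $H\le(1+\gamma)I$, the matrix $F=H^{-1}$ is then strictly feasible. By Lagrange duality, the value of the program is the supremum over positive semidefinite $Q$ of

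$$\min_F\big\{\operatorname{tr}[Q(I-F-F'+F'HF-\Lambda)]+\operatorname{tr}(F'HFV)\big\}.\tag{27}$$

Fix $Q$, pass to an orthonormal basis in which $Q=\operatorname{diag}(c_i)$, and try $F=\operatorname{diag}(f_i)$ with $f_i=c_i/[H_{ii}(c_i+V_{ii})]$. For $i\ne j$ we have $H_{ij}V_{ij}=-(1-\gamma)V_{ij}^2\le0$. Therefore

$$\operatorname{tr}(F'HFV)=\sum_{i,j}f_if_jH_{ij}V_{ij}\le\sum_if_i^2H_{ii}V_{ii}.$$

Since $1\le V_{ii}\le1/(1-\gamma)$ and $H_{ii}=2-(1-\gamma)V_{ii}$, (27) is at most

$$\sum_i\Big[c_i-\frac{c_i^2}{H_{ii}(c_i+V_{ii})}-c_i\Lambda_{ii}\Big]\le\sum_i[\phi(c_i)-c_i\Lambda_{ii}]\le\sum_i\psi(\Lambda_{ii}).$$

The diagonal of $\Lambda$ in the new basis is a doubly stochastic transform of its eigenvalues. By convexity, the last sum is at most $\sum_i\psi(\lambda_i)$. ∎

**Proof of Theorem 7.** For $0<h<1$ and $K\in\mathcal K$, put

$$D_h=\operatorname{diag}(h,h^2,\dots,h^p),\qquad\Sigma=D_hKK'D_h,\qquad K_h=D_h^{-1}\Sigma^{1/2}.$$

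Then $K_hK_h'=KK'$, so $K_h$ is bounded as $h\to0$. Its diagonal is positive, and symmetry of $\Sigma^{1/2}$ gives $(K_h)_{ij}=h^{j-i}(K_h)_{ji}$. Every limit point is therefore the Cholesky factor of $KK'$. That is, $K_h\to K$.

Regard the given estimator $\hat\mu$ as a function of the data matrix; by convexity of the loss it may be taken nonrandomized. Let $\check\xi_h(Y)=n^{1/2}D_h^{-1}\hat\mu(D_hY)$. The hypothesis implies

$$\mathrm E|K_h^{-1}\check\xi_h(K_hZ)-\xi|^2\le pR_0\qquad(K\in\mathcal K,\ \xi\in\Theta).$$

The case $K=I$, $\xi=0$ shows that $\check\xi_h$ is bounded in $L^2$ of the standard Gaussian measure. Take a weak limit along a sequence $h\to0$. The density of $K_hZ$ converges to that of $KZ$ uniformly on compact sets. Weak lower semicontinuity on each compact set, followed by monotone convergence, shows that the limit satisfies (22) for every $K$.

The functions that satisfy (22) for every $K$ thus form a nonempty set. It is convex and bounded in this $L^2$ space, and closed by Fatou's lemma, hence weakly compact. The group $\mathcal K$ acts on it by $\check\xi\mapsto K\check\xi(K^{-1}\,\cdot)$. Each of these maps is affine and weakly continuous on the set, as is seen by testing against bounded functions of compact support.

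By the Markov–Kakutani theorem [7], commuting continuous affine self-maps of a compact convex set have a common fixed point. The group $\mathcal K$ is solvable. Applying the theorem successively along its derived series yields a point fixed by all of $\mathcal K$. ∎

**Proof of Theorem 1.** *Step 1: the extremal problem and the upper bound.* Let $\bar\nu$ be the maximum in (5) with $\bar\phi$ in place of $\phi$. By (19), $\bar\phi-\phi\le C$, $\bar\phi(c)\le c$, and all slopes of $\bar\phi$ are at least $\lambda_0$. For $i>k(a)$ we have $\lambda_0a_i\ge1$, so moving the budget $a_ic_i$ to the first coordinate cannot lower the objective. Hence some maximizer is supported on $\{i\le k(a)\}$.

Choose an extreme point $c^*$ of the set of such maximizers. The function $\bar\phi$ is affine near every point at which it exceeds $\phi$. If two coordinates of $c^*$ were such points, budget could be exchanged between them in both directions, contradicting extremality. Therefore

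$$\lambda_0r\le\nu\le\bar\nu\le\operatorname{ave}\phi(c^*)+C/p\le\nu+C/p.\tag{28}$$

The supremum (12) is unchanged when $\bar\phi$ replaces $\phi$. Lagrange duality and $a_1=1$ give

$$\bar\nu=\min_{\alpha\ge\lambda_0}[\alpha r+\operatorname{ave}\psi(\alpha a)].$$

The vector $\min(1,\alpha a)$ belongs to $\mathcal L_k$ whenever $k\ge k(a)$ and $\alpha\ge\lambda_0$. Using first the minimizing $\alpha$ and then $\alpha=\lambda_0$, we obtain

$$\sup_{\xi\in E(r,a)}\tau_k(\xi^2)\le\nu+C/p\quad(k\ge k(a)),\qquad\nu\le\lambda_0r+Ck(a)/p.\tag{29}$$

The upper bound in (9) follows from (28), (29) and Theorem 3, which is proved independently below. Take $k=k(a)$ and let $N\to\infty$ so slowly that $N^4(k+\log n)\le n$ and $N^2\log n=o(p\min(r,1))$.

*Step 2: the lower bound for strong signals.* By passing to subsequences, it suffices to treat the case in which $r$ is bounded away from zero and the case $r\to0$. Let $R_0>\mathcal M(r,a)$ and apply Theorem 7.

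In the first case take $\xi=(pr)^{1/2}e_1$. Give the subdiagonal entries in the first column of $K$ independent $N(0,\sigma^2)$ priors, and set the other subdiagonal entries to zero. Let $Z_1$ be the first row of $Z$. Given $KZ$, these $p-1$ entries have posterior variance $(|Z_1|^2+\sigma^{-2})^{-1}$. If $d_1$ is the first component of $\check\xi(KZ)$, the posterior expectation of the loss in (22) is at least

$$(d_1-\xi_1)^2+\frac{(p-1)d_1^2}{|Z_1|^2+\sigma^{-2}}\ \ge\ \frac{pr(p-1)}{p-1+|Z_1|^2+\sigma^{-2}}.$$

Now $\mathrm E|Z_1|^2=n+pr$. Jensen's inequality and $\sigma\to\infty$ give

$$\mathcal M(r,a)\ge\frac{r(p-1)}{p-1+n+pr}=(1+o(1))\frac{\lambda_0r}{1+\lambda_0r}.$$

By (28) and (29), $\nu\sim\lambda_0r$ in this case, which settles it.

*Step 3: a prior for weak signals.* Suppose that $r\to0$. Put $\beta=pr$ and $k=k(a)$, so that $\beta\to\infty$ and $k+\beta=o(n)$. Let $\theta=1-\beta^{-1/8}$. Call a coordinate $i\le k$ heavy if $a_ic_i^*>\beta^{1/2}$. There are at most $\beta^{1/2}$ heavy coordinates.

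Give the $\xi_i$ independent $N(b_i,c_i)$ priors, and assign numbers $v_i^*$, as follows.

- For heavy $i$, take $b_i^2=\theta c_i^*$, $c_i=0$ and $v_i^*=1$.
- For the other $i\le k$, take $b_i=0$ and $c_i=\theta c_i^*$, and let $v_i^*$ attain the maximum in (3) at $c_i$.
- For $i>k$, take $b_i=c_i=0$.

The sum $\sum a_i\xi_i^2$ has mean at most $\theta\beta$ and variance at most $2\beta^{3/2}$. The event $B=\{\xi\notin E(r,a)\}$ therefore has probability at most $2\beta^{-1/4}$.

Permute the coordinates so that each $i\le k$ moves to within $k+1$ places of $n(1-1/v_i^*)$, a number in $[0,p]$. Relabel accordingly, and let $\mathcal S$ be the set of these $k$ positions. We apply Theorem 7 in the new order.

Write $\Gamma=TQ$, where $T$ is lower triangular with positive diagonal and $Q$ has orthonormal rows. By Bartlett's decomposition, $Q$ and the entries of $T$ are independent, $mT_{jj}^2\sim\chi^2_{m-j+1}$, and $T_{jl}\sim N(0,1/m)$ for $l<j$. Put $\zeta=T^{-1}z$ and $\mathcal I=(Q,\operatorname{diag}T,\zeta)$. The group $\mathcal K$ fixes $\mathcal I$ and acts simply transitively on the subdiagonal part of $T$. By equivariance and Fubini's theorem, $\check\xi(Z)=Td(\mathcal I)$ almost everywhere for some function $d$.

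*Step 4: the posterior loss.* Given $\mathcal I$, the blocks $(\xi_j,T_{j1},\dots,T_{j,j-1})$ are independent and Gaussian. Indeed, the joint density factors over $j$, and block $j$ is conditioned on the single linear observation

$$T_{jj}\zeta_j=\xi_j+\varepsilon_j-\sum_{l<j}T_{jl}\zeta_l.$$

Define

$$v_j=1+m^{-1}\sum_{l<j}\zeta_l^2,\qquad\eta_j=\frac{T_{jj}\zeta_j-b_j}{c_j+v_j},\qquad\bar\xi_j=b_j+c_j\eta_j.$$

Gaussian conditioning gives $\mathrm E(\xi_j|\mathcal I)=\bar\xi_j$ and, for $l,l'<j$,

$$\begin{aligned}\mathrm E(T_{jl}|\mathcal I)&=-\frac{\eta_j\zeta_l}{m},\qquad \mathrm E(T_{jl}\xi_j|\mathcal I)=\frac{\zeta_l}m\Big(\frac{c_j}{c_j+v_j}-\eta_j\bar\xi_j\Big),\\ \mathrm E(T_{jl}T_{jl'}|\mathcal I)&=\frac{1_{l=l'}}m+\frac{\zeta_l\zeta_{l'}}{m^2}\Big(\eta_j^2-\frac1{c_j+v_j}\Big).\end{aligned}\tag{30}$$

Given the earlier rows, $\eta_j$ is $N(0,1/(c_j+v_j))$. By the distribution of Hotelling's statistic, $v_j-1$ is $\sum_{l<j}z_l^2$ divided by an independent $\chi^2_{m-j+2}$ variable. Hence $\mathrm Ev_j\le C$ for all $j$, and $v_j-v_j^*\to0$ in probability, at a rate uniform over $j\in\mathcal S$. The variables $y_j=|\eta_j|+|\zeta_j|$ satisfy $\mathrm Ey_j^2\le C(1+b_j^2+c_j)$. Thus $|y|^2=O_P(n)$ and $\sum_{\mathcal S}y_j^2=O_P(k+\beta)$.

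Let $G=\mathrm E(T'T|\mathcal I)$ and $g=\mathrm E(T'\xi|\mathcal I)$. The smallest posterior loss is

$$\ell=\min_d\mathrm E(|Td-\xi|^2\,|\,\mathcal I)=\mathrm E(|\xi|^2|\mathcal I)-g'G^{-1}g.$$

Let $G_0=\operatorname{diag}(T_{jj}^2+(p-j)/m)$ and $d_j^*=T_{jj}\bar\xi_j/(G_0)_{jj}$. The vector $d^*$ is supported on $\mathcal S$, and $|d^*|^2=O_P(\beta)$. By (30), $|(G-G_0)_{ll'}|\le O_P(1)\,y_ly_{l'}/m$, with one factor $O_P(1)$ for all entries. Consequently

$$|(G-G_0)d^*|=O_P\big([\beta(k+\beta)/n]^{1/2}\big)=o_P(\beta^{1/2}).$$

Again by (30),

$$|g-G_0d^*|\le\frac{|\zeta|}m\sum_{j\in\mathcal S}(c_j+|\eta_j\bar\xi_j|)=O_P\Big(\frac{\beta+(k\beta)^{1/2}}{n^{1/2}}\Big)=o_P(\beta^{1/2}).$$

Moreover $G\ge c_0\mathrm P(\Omega|\mathcal I)I$, so $\|G^{-1}\|=O_P(1)$. Since $\max_j|T_{jj}^2-(1-j/n)|=o_P(1)$, it follows that

$$g'G^{-1}g=d^{*\prime}G_0d^*+o_P(\beta)=\sum_{j\in\mathcal S}\frac{\bar\xi_j^2}{2-(1-\gamma)v_j^*}+o_P(\beta).$$

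Both $g'G^{-1}g$ and the last sum lie between 0 and $\mathrm E(|\xi|^2|\mathcal I)$, whose second moment is at most $3\beta^2$. We may therefore take expectations. Using $\mathrm E\bar\xi_j^2=b_j^2+\mathrm E[c_j^2/(c_j+v_j)]$, and then (19) and (28),

$$\mathrm E\ell=\sum_j[\lambda_0b_j^2+\phi(c_j)]+o(\beta)\ge\theta\sum_j\phi(c_j^*)-C\beta^{1/2}+o(\beta)=(1+o(1))\,p\nu.\tag{31}$$

It remains to remove the event $B$. Given $\mathcal I$, the vector $Y=Td(\mathcal I)-\xi$ is Gaussian, so $\mathrm E(|Y|^4|\mathcal I)\le3[\mathrm E(|Y|^2|\mathcal I)]^2$. Two applications of the Cauchy–Schwarz inequality give

$$pR_0\ge\mathrm E[|Y|^21_{B^c}]\ge\mathrm E\big[\ell\,\big(1-[3\mathrm P(B|\mathcal I)]^{1/2}\big)_+\big]\ge\mathrm E\ell-3\beta\,\mathrm P(B)^{1/2}.$$

Let $R_0\downarrow\mathcal M(r,a)$. By (31), $\mathcal M(r,a)\ge(1+o(1))\nu$, and $\nu\le r\to0$. This completes the proof. ∎

**Proof of Theorem 2.** Permute the coordinates so that the longest axis is last, and apply Theorem 7 with $R_0>\mathcal M(r,a)$. Split $Z$ into its first $n$ rows $Z_1$ and its remaining rows $Z_2$. Since $Z_1$ is almost surely invertible, we can write uniquely

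$$\check\xi(Z)=Zw+\binom0d,\qquad w\in R^n,\quad d\in R^{p-n}.$$

By equivariance, $w$ and $d$ are invariant under every map $Z_2\mapsto Z_2+BZ_1$. By Fubini's theorem they are almost everywhere functions of $Z_1$ alone.

Let $\xi=\pm(pr)^{1/2}e_p$ with equal probabilities. The sign is independent of $Z_1$. Given $Z_1$, the expected squared error in the last $p-n$ coordinates is

$$(p-n)|w|^2+pr(1-w_1)^2+|d|^2\ge\frac{pr(p-n)}{pr+p-n}.$$

This proves the lower bound. The zero estimator gives the upper bound. ∎

**Proof of Theorem 3.** Write $\tau=\tau_k(\xi^2)$ and put

$$\delta=[(k+\log n)/n]^{1/2}\le N^{-2},\qquad\omega=N^3(\log n)/p\le C/N.$$

Apply Theorem 5 to the span of $J$ and $\xi$, and condition on a value of $S$ for which (20) and (21) hold.

By (20), both $J'\mathcal A'\mathcal AJ$ and $J'\mathcal B\mathcal B'J$ are at least $(1-C\delta)I$. With (20) and (21), this shows that the truncation defining $V$ moves eigenvalues by at most $C\delta$. Hence

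$$u=J'\xi+d+\eta,\qquad|d|\le C\delta|\xi|,\qquad\eta\sim N(0,V_0),\qquad\|V_0-V\|\le C\delta,\tag{32}$$

where $d$ is determined by $S$. Also, for every $x\in R^k$,

$$|\mathcal AJx-\xi|^2\le\mathcal Q(x)+C\delta(|x|^2+|\xi|^2),\qquad\mathcal Q(x)=|\xi|^2-2x'J'\xi+x'Hx.\tag{33}$$

Since $H\ge I$, we have $|x|^2\le2\mathcal Q(x)+2|\xi|^2$.

Fix $\lambda\in\mathcal G$ and let $F=F(\lambda)$. Constraint (14) implies $\|I-F\|\le1$. Theorem 6 and (19) give

$$|\xi|^2+|F|^2+\sum_i(1-\lambda_i)^2\le Cp\rho(\lambda).\tag{34}$$

By (14), Theorem 6 and (32), the conditional mean of $\mathcal Q(Fu)$ is at most $(1+C\delta)p\rho(\lambda)$.

Next let $e=\hat r-\operatorname{ave}(\xi^2)$. Then

$$p[\hat\rho(\lambda)-e-\rho(\lambda)]=-\sum_{i\le k}(1-\lambda_i)(u_i^2-V_{ii}-\xi_i^2).$$

The conditional mean of this sum is at most $C\delta[|\xi|^2+\sum(1-\lambda_i)]$ in absolute value. Every nonzero $1-\lambda_i$ is at least $1/(2N)$, so by (34) this bound is at most $C\delta Np\rho(\lambda)\le Cp\rho(\lambda)/N$.

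Apply (c) to these two quadratic functions of $\eta$, with $x=(N+4)\log n$. By (34), their deviations from their means are at most

$$C[p\rho(\lambda)N\log n]^{1/2}+CN\log n\le Cp[\rho(\lambda)+\omega]/N.$$

The set $\mathcal G$ has at most $(k+1)^N\le n^N$ elements. Thus, with probability at least $1-Cn^{-4}$, simultaneously for all $\lambda\in\mathcal G$,

$$\begin{aligned}L_{n,p}(\tilde\mu(\lambda),\mu,\Sigma)&\le\rho(\lambda)+C[\rho(\lambda)+\omega]/N,\\ |\hat\rho(\lambda)-e-\rho(\lambda)|&\le C[\rho(\lambda)+\omega]/N.\end{aligned}\tag{35}$$

Let $\Pi$ be the projection onto the span of $\mathcal AJ$ and $\xi$. It has rank at most $k+1$ and is independent of $\varepsilon$. Recall that $n\bar x'S^{-1}\bar x=z'W^{-1}z$ is distributed as $m|z|^2/\chi^2_{n-p}$, and that $\operatorname{ave}(\xi^2)\le\tau/\lambda_0$. By (c), with probability at least $1-Cn^{-4}$,

$$|e|\le C(1+\tau)(n^{-1}\log n)^{1/2},\qquad|\varepsilon|^2\le p(1+C\delta),\qquad|\Pi\varepsilon|\le C\delta p^{1/2}.\tag{36}$$

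Work on the event where (35) and (36) hold. Rounding $\lambda$ up to the grid shows that $\tau\le\min_{\mathcal G}\rho\le(1+C/N)\tau$. Put $\bar\tau=\tau+C_1(\tau+\omega)/N$. For suitable constants $C_1$ and $N_0$, (35) and the inequality $\lambda_0\hat r\le\tau+|e|$ imply

$$L_{n,p}(\tilde\mu(\hat\lambda),\mu,\Sigma)\le\bar\tau,\qquad|\hat\tau-\bar\tau|\le C(\tau+\omega)/N+|e|,\qquad1+\hat\tau\ge(1+\tau)/2.\tag{37}$$

Let $f=\hat\tau/(1+\hat\tau)$ and $\tilde\xi=\mathcal AJF(\hat\lambda)u$. The loss of $\hat\mu_{k,N}$ is $p^{-1}|(1-f)(\tilde\xi-\xi)+f\varepsilon|^2$, and $\tilde\xi-\xi$ lies in the range of $\Pi$. By (36) and (37), this loss is at most

$$(1+C\delta)[(1-f)^2\bar\tau+f^2]=(1+C\delta)\Big[\frac{\bar\tau}{1+\bar\tau}+\frac{(\hat\tau-\bar\tau)^2}{(1+\bar\tau)(1+\hat\tau)^2}\Big].$$

The first term in the brackets is at most $(1+C/N)\tau/(1+\tau)+C\omega/N$. The second is at most $C[N^{-2}\tau/(1+\tau)+\omega^2/N^2+n^{-1}\log n]$. The loss is therefore bounded by the right side of (17).

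Finally, consider the exceptional event. The boundedness of $h_1$ and $h_2$ in the proof of Theorem 5 gives, without exception, $|\tilde\xi-z|^2\le C\|W\|\|W^{-1}\||z|^2$. Also

$$1+\hat\tau\ge\lambda_0(1+\hat r)\ge|z|^2/(Cp\|W\|).$$

The error vector of $\hat\mu_{k,N}$ is $\varepsilon+(\tilde\xi-z)/(1+\hat\tau)$, so the loss is at most $2|\varepsilon|^2/p+C\|W\|^2\|W^{-1}\|$. Each diagonal entry of $W^{-1}$ is distributed as $m/\chi^2_{n-p}$, whence $\mathrm E\|W^{-1}\|^4\le\mathrm E(\operatorname{tr}W^{-1})^4\le Cn^4$. The loss thus has second moment at most $Cn^2$, and an event of probability $Cn^{-4}$ contributes at most $C/n$ to the risk. ∎

**Proof of Theorem 4.** The chosen $N$ tends to infinity and eventually satisfies the hypotheses of Theorem 3. The remainder in (17) is at most $C(\log^3n)/n=o(\min(r,1))$. By (17), (28) and (29), the maximum risk is at most $(1+o(1))\nu/(1+\nu)$. Theorem 1 then gives (18). ∎
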